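\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{Exact Householder Factorization Via Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\bY=\bH\bX$, where $\bH$ is a Householder matrix and $\bX$ is binary. The main theorem of Dash and Siripuram asserts that two distinct columns of $\bY$ suffice for exact recovery. We observe that this statement has counterexamples, and we prove its corrected form in a few lines, by comparing the sum of each column of $\bY$ with its squared norm. The proof covers almost every $\bH$ and every $\bX$ with two distinct nonzero columns, and it replaces an exponential search by a linear-time algorithm. A second short argument, with no assumption on $\bH$ or $\bX$, determines exactly when two columns suffice.
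\end{abstract}

\section{Introduction}

In orthogonal dictionary learning, one observes a product $\bY=\mathbf{V}\bX\in\mathbb{R}^{n\times p}$ and has to identify both the orthogonal matrix $\mathbf{V}$ and the coefficients $\bX$. This paper concerns the case where $\mathbf{V}$ is a single reflection and the entries of $\bX$ are $0$ or $1$. Our aim is a simple proof that two columns are then enough, apart from exceptions that we describe completely.

For general square dictionaries with sparse random coefficients, Spielman et al.\ \cite{spielman} proved exact recovery from a number of columns that grows with $n$. Rusu et al.\ \cite{rusu} used products of Householder matrices as fast dictionaries. Binary factors have been studied by Slawski et al.\ \cite{slawski}, who search for hypercube vertices in an affine subspace, and by Behr and Munk \cite{behr}, who identify finite-alphabet sources when different source vectors give different mixtures.

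The two-column theorem is due to Dash and Siripuram \cite[Theorem~1]{ds24}. It reappears as \cite[Theorem~3]{ds25}, again with an argument by exhaustive elimination, and we know of no other proof. The same authors treat approximate recovery with random coefficients in \cite{ds24,ds24b}. The proof in \cite{ds24} takes two competing solutions and splits the coordinates into four classes. It expresses one solution through the other on each class, derives four identities, and analyzes a discriminant before turning to the second column.

Three observations lead to our proof:
\begin{enumerate}
\item The sum of a binary vector equals its squared norm, and a reflection preserves the norm. So $\bY$ reveals the column sums of $\bX-\bY$.
\item The matrix $\bX-\bY$ has rank at most one. So its column sums, unless they all vanish, give the direction of every row.
\item A line contains two points of $\{0,1\}^2$ only if it is parallel to a side or a diagonal of the square.
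\end{enumerate}

The closest earlier step is \cite[Lemma~3(2)]{ds24}, which in the notation below says that the product $ca_j$ is the same for two competing solutions. That paper also notes that norms fix the number of ones in each column. What we add is that $ca_j$ can be \emph{computed from the data} in one line, which removes the case analysis. The third observation is a separation condition of the kind used in \cite{behr}. We use no result from these papers.

The theorem of \cite{ds24} is stated for all $\bH$ and $\bX$, and in that form it is false (Example~\ref{ex:counter}). Its proof assumes that no denominator vanishes, and one further condition is needed. Theorem~\ref{thm:main} is the corrected statement. To ensure that no valid case is lost, Theorem~\ref{thm:exact} gives a necessary and sufficient condition for recovery from two columns. Theorem~\ref{thm:bern} is a by-product for random coefficients.

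\section{Problem Formulation}

We use the two coefficient models of \cite{ds24}.

\subsection{Matrix Recovery for General Binary Matrix}

Let $\bY=\bH\bX$, where $\bH=\mathbf{I}-2\bu\bu^T$ for a unit vector $\bu\in\mathbb{R}^n$, and $\bX\in\{0,1\}^{n\times p}$. A \emph{factorization} of $\bY$ is any pair $(\bH',\bX')$ of this form with $\bH'\bX'=\bY$. Uniqueness always refers to all such pairs: our hypotheses concern only the true one. We write $\bx_j,\by_j$ for the columns of $\bX,\bY$, $\be_i$ for the standard basis vectors, and $\one$ for the all-ones vector. Put
\[
c=\one^T\bu,\qquad a_j=\bu^T\bx_j,\qquad s_j=\|\by_j\|^2-\one^T\by_j ,
\]
and let $\ba,\bs\in\mathbb{R}^p$ have entries $a_j,s_j$. The vector $\bs$ depends only on $\bY$. Primes mark the quantities belonging to $(\bH',\bX')$.

Call $\bu$ \emph{generic} if it is orthogonal to no nonzero vector in $\{-1,0,1,2\}^n$. This excludes finitely many hyperplanes, so almost every unit vector is generic.

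\subsection{Matrix Recovery for Bernoulli Matrix}

Here $\bu$ is fixed and the entries of $\bX$ are independent, each equal to $1$ with an unknown probability $\theta\in(0,1)$. We put $q=\min(\theta,1-\theta)$.

\section{Main Results}

\subsection{Matrix Recovery for General Binary Matrix}

\begin{theorem}[Zero error recovery]\label{thm:main}
Suppose that $c\ne0$ and that two columns of $\bX$, say the first two, satisfy
\begin{equation}\label{eq:hyp}
a_1\neq0,\qquad a_2\ne0,\qquad |a_1|\ne|a_2| .
\end{equation}
Then $(\bH,\bX)$ is the only factorization of $\bY$, and Algorithm~\ref{alg} finds it in $O(np)$ operations. In particular, if $\bu$ is generic, this holds for every binary $\bX$ with two distinct nonzero columns.
\end{theorem}

The conditions $c,a_1,a_2\ne0$ are already used in the proof in \cite{ds24}, which divides by these numbers for both solutions (our $a_j$ is written $c_1-c_{s1}$ there). The only new condition is $|a_1|\neq|a_2|$. Without it, even exponentially many distinct columns may not suffice.

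\begin{example}\label{ex:counter}
Let $n\ge3$ and $2\le p\le 2^{n-2}$, and let $\bB\in\{0,1\}^{(n-2)\times p}$ have distinct columns. Take $\bu=\be_1$ and $\bu'=(\be_1+\be_2)/\sqrt2$. Then $\bH$ negates the first coordinate, while $\bH'$ swaps and negates the first two. Hence
\[
\bH\begin{bmatrix}\one^T\\ \zero^T\\ \bB\end{bmatrix}
=\begin{bmatrix}-\one^T\\ \zero^T\\ \bB\end{bmatrix}
=\bH'\begin{bmatrix}\zero^T\\ \one^T\\ \bB\end{bmatrix}.
\]
The columns are distinct and nonzero, and none of $c,c',a_j,a_j'$ vanishes.
\end{example}

The example locates a gap in the last step of the proof in \cite{ds24}. That step concludes that two columns are identical if they have the same value of $a_j$ and differ from a competing solution in the same positions. All the columns above have both properties.

The next theorem lists every exception for two columns.

\begin{theorem}[Exact criterion]\label{thm:exact}
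Let $n\geq3$ and $p=2$, with $\bH$ and the binary matrix $\bX$ arbitrary. Then $\bY$ determines $\bX$ up to the order of its rows. It determines $\bX$ itself if and only if neither of the following holds:
\begin{enumerate}
\item[(i)] $(a_1,a_2)$ is a multiple, possibly zero, of the difference of two unequal rows of $\bX$;
\item[(ii)] for some $\bv$ in the column space of $\bX$, the vector $\bH\bv$ is a rearrangement of the entries of $\bv$, and $\bH\bv\ne\bv$.
\end{enumerate}
Case (ii) can occur only if $c=0$. If $\bX$ is determined and $\ba\ne\zero$, then $\bH$ is determined too.
\end{theorem}

Thus, under the assumption $c,a_1,a_2\ne0$ of \cite{ds24}, recovery from two columns fails in exactly two situations: $a_1=a_2$ and $\bX$ contains both rows $(0,0)$ and $(1,1)$, or $a_1=-a_2$ and $\bX$ contains both rows $(1,0)$ and $(0,1)$.

The other hypotheses of Theorem~\ref{thm:main} cannot be dropped either. If $\bx_2=\zero$ and $\bx_1$ is not constant, then (i) holds for every $\bu$. If $\bu=(1,2,-3)^T/\sqrt{14}$ and $\bX=[\be_1\ \be_2]$, then \eqref{eq:hyp} holds but $c=0$, and (ii) holds because $\bH(1,3,0)^T=(0,1,3)^T$.

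\subsection{Matrix Recovery for Bernoulli Matrix}

For random coefficients, $c\ne0$ is the only condition needed on $\bu$.

\begin{theorem}[Exact recovery with high probability]\label{thm:bern}
In the Bernoulli model with $n\ge2$ and $c\neq0$, Algorithm~\ref{alg} recovers $(\bH,\bX)$ with probability at least $1-\binom n2e^{-q^2p}$.
\end{theorem}

So $p\ge 3q^{-2}\log n$ columns give zero error with probability at least $1-1/n$. For comparison, \cite[Theorem~3]{ds24} asks for a number of columns of order $\log n/(t\theta c)^2$ to estimate $\bu$ with $\ell_\infty$ error $t$. That separate result gives a smaller count when $t|c|$ is large, and we do not reprove it.

\section{Algorithms}

Algorithm~\ref{alg} moves each row of $\bY$ along the direction $\bs$ until it reaches a binary vector. Step~2 is the one-dimensional case of the vertex search of Slawski et al.\ \cite{slawski}.

\begin{algorithm}[ht]
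\caption{Exact recovery of $\bH,\bX$ from $\bY=\bH\bX$}
\label{alg}
\textbf{Input:} $\bY$\\
\textbf{Output:} $\hat\bu,\hat\bX$
\begin{algorithmic}[1]
\State Compute $\bs$ and choose $j$ with $s_j\ne0$ (report failure if $\bs=\zero$).
\State For each $i$, let $C_i$ be the set of $\beta\in\{0,1\}$ for which $(\text{row $i$ of }\bY)+(\beta-Y_{ij})\,\bs^T/s_j$ is binary.
\State Set $\hat\bx=(\min C_i)_{i=1}^n$. If $\one^T\hat\bx\ne\|\by_j\|^2$, set $\hat\bx=(\max C_i)_{i=1}^n$ instead.
\State Return $\hat\bu=(\hat\bx-\by_j)/\|\hat\bx-\by_j\|$ and $\hat\bX=\bY-2\hat\bu(\hat\bu^T\bY)$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Remark.} Each step takes $O(np)$ operations in exact real arithmetic. The matrix $\bH$ is represented by $\hat\bu=\pm\bu$. Under the hypotheses of Theorem~\ref{thm:main}, each $C_i$ has one element, so the choice in Step~3 matters only for Theorem~\ref{thm:bern}.

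\section{Worked Example}

Suppose we observe
\[
\by_1=\tfrac1{25}(19,13,-24,-12)^T,\qquad \by_2=\tfrac15(3,-4,-3,-4)^T .
\]
Both squared norms equal $2$, so $\bs=(54/25,\,18/5)^T$ and $s_2/s_1=5/3$. With $j=1$, Step~2 tests whether $Y_{i2}+\frac53(\beta-Y_{i1})$ is $0$ or $1$:
\[
\begin{array}{c|cccc}
 & i=1&i=2&i=3&i=4\\\hline
\beta=0&-2/3&-5/3&\mathbf{1}&\mathbf{0}\\
\beta=1&\mathbf{1}&\mathbf{0}&8/3&5/3
\end{array}
\]
The rows of $\bX$ are therefore $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$. Normalizing $\bx_1-\by_1$ gives $\bu=\frac15(1,2,4,2)^T$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Since $\bH$ is orthogonal and $\bx_j$ is binary, $\|\by_j\|^2=\|\bx_j\|^2=\one^T\bx_j$. Together with $\bX-\bY=2\bu\ba^T$, this gives
\begin{equation}\label{eq:key}
s_j=\one^T(\bx_j-\by_j)=2ca_j,\qquad\text{and hence}\qquad \bX=\bY+\frac{\bu}{c}\,\bs^T .
\end{equation}
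The same calculation applies to any factorization $(\bH',\bX')$, with the same $\bs$; here $c'\ne0$ because $2c'a_1'=s_1\ne0$. So every row of $\bX'-\bX$ is a multiple of $\bs^T$. By \eqref{eq:hyp}, a nonzero multiple of $\bs^T$ has two nonzero entries of different absolute values. But the entries of $\bX'-\bX$ lie in $\{-1,0,1\}$. Therefore $\bX'=\bX$. Now \eqref{eq:key} gives $\bu'/c'=\bu/c$, so $\bH'=\bH$. This proves uniqueness.

In Algorithm~\ref{alg}, \eqref{eq:key} shows that $X_{ij}\in C_i$. A second element of $C_i$ would give two binary rows differing by $\bs^T/s_j$, which we have just excluded. So $\hat\bx=\bx_j$, and Step~4 returns $\pm\bu$ and $\bH\bY=\bX$.

Finally, if $\bx_1,\bx_2$ are distinct and nonzero, a generic $\bu$ is orthogonal to none of $\one$, $\bx_1$, $\bx_2$, $\bx_1\pm\bx_2$. This says precisely that $c\ne0$ and \eqref{eq:hyp} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

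\begin{proof}
The Gram matrix $\bY^T\bY=\bX^T\bX$ records the number of ones in each column of $\bX$ and the number of rows equal to $(1,1)$. It thus determines how often each of the four possible rows occurs. So every factorization has $\bX'=\bP\bX$ for a permutation matrix $\bP$.

We claim that $\bP\bX$ occurs in a factorization if and only if
\begin{equation}\label{eq:null}
\bY\bb=\bP\bX\bb\qquad\text{for some nonzero }\bb\in\mathbb{R}^2 .
\end{equation}
Necessity holds because $\bX'-\bY=2\bu'\ba'^T$ has rank at most one. For sufficiency, extend $\bb$ to a basis $\bb,\tilde\bb$, and put $\by=\bY\tilde\bb$ and $\bz=\bP\bX\tilde\bb$. As $\bY$ and $\bP\bX$ have the same Gram matrix, $\|\by\|=\|\bz\|$ and $\bz-\by$ is orthogonal to the vector in \eqref{eq:null}. If $\bz\ne\by$, let $\bH'$ be the reflection with normal $\bz-\by$, as in the usual Householder construction \cite{golub}. If $\bz=\by$, use any normal orthogonal to both columns of $\bY$, which exists since $n\ge3$. In both cases $\bH'$ fixes the vector in \eqref{eq:null} and sends $\bz$ to $\by$. So $\bH'\bP\bX=\bY$, as claimed.

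It remains to see when \eqref{eq:null} holds with $\bP\bX\ne\bX$. Suppose it does, and put $\bv=\bX\bb$, so that $\bH\bv=\bP\bv$. If $\bH\bv\ne\bv$, we have (ii). Otherwise $\ba^T\bb=\bu^T\bv=0$ and $(\bP\bX-\bX)\bb=\zero$. Then $\ba^T$ and a nonzero row of $\bP\bX-\bX$ are both orthogonal to $\bb$ in the plane, which gives (i).

Conversely, (ii) supplies $\bP$ and $\bv=\bX\bb$ with $\bH\bv=\bP\bv\ne\bv$, so \eqref{eq:null} holds and $\bP\bX\ne\bX$. In case (i), let $\bP$ swap the two unequal rows, and take $\bb\ne\zero$ orthogonal to their difference. Then $\ba^T\bb=0$, so $\bY\bb=\bX\bb=\bP\bX\bb$.

In case (ii), $\bv-\bH\bv$ is a nonzero multiple of $\bu$ whose entries sum to zero, so $c=0$. Lastly, if $\ba\ne\zero$, a nonzero column of $\bX-\bY$ determines $\bu$ up to sign.
\end{proof}

The assumption $n\geq3$ was used only to find a reflection fixing $\bY$ when $\bY=\bP\bX\ne\bX$. For $n\le2$, this is impossible only when $n=2$, $\bX$ is invertible and $\bH$ swaps the two coordinates. In that case $\bX$ is determined, and in all other cases the criterion holds unchanged.

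\subsection{Proof of Theorem~\ref{thm:bern}}

\begin{proof}
Let $E$ be the event that for every pair of rows $i\ne k$, some column $l$ has $X_{il}=X_{kl}$ and $a_l\neq0$.

Suppose $E$ holds. By \eqref{eq:key}, which needs only $c\ne0$, we have $\bs\ne\zero$ and $X_{ij}\in C_i$ for every $i$. Call row $i$ ambiguous if $C_i=\{0,1\}$. If two ambiguous rows had $X_{ij}=0$ and $X_{kj}=1$, then $X_{il}+s_l/s_j$ and $X_{kl}-s_l/s_j$ would be binary for every $l$. For the column given by $E$, these two numbers and $X_{il}$ would be three distinct elements of $\{0,1\}$. Hence $X_{ij}$ is the same for all ambiguous rows, and $\bx_j$ is either $(\min C_i)_i$ or $(\max C_i)_i$. These vectors have different sums unless they coincide. So Step~3 selects $\bx_j$, and the algorithm succeeds.

To estimate $\mathbb{P}(E)$ we use a standard conditioning argument. Fix $i\ne k$ and $l$, and condition on the event $X_{il}=X_{kl}$, whose probability is $r=\theta^2+(1-\theta)^2\ge q$. Then $a_l$ is a linear form in $n-1$ independent bits, each of which takes either value with probability at least $q^2/r$. The coefficients sum to $c$, so one of them is nonzero. Whatever the other bits are, at least one value of that bit makes $a_l\ne0$. Therefore $\mathbb{P}(X_{il}=X_{kl},\ a_l\ne0)\ge q^2$. Independence of the columns and a union bound give
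\[
1-\mathbb{P}(E)\le\binom n2(1-q^2)^p\le\binom n2e^{-q^2p}.\qedhere
\]
\end{proof}

\end{document}
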